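# ON THE BANACH SPACES IN WHICH DYKSTRA'S ALGORITHM WITH BREGMAN PROJECTIONS CONVERGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which reflexive Banach spaces carry a co-finite, Fréchet differentiable Legendre function for which Dykstra's algorithm with Bregman projections always finds the best approximation. We prove that such a space must have type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$. In any other reflexive space, for instance in $L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, *every* such function admits two closed convex sets and a starting point for which the algorithm fails, even weakly. If the function is totally convex, the iterates in this example converge in norm to a wrong point. In the other direction, we prove strong convergence under a Dini-type condition, together with standard consistency and boundedness assumptions, and verify these hypotheses for a function on the Kalton–Peck space. So the method is not confined to spaces isomorphic to Hilbert spaces, which settles a question raised by Pinto and Pischke. The condition on type and cotype is also shown not to be sufficient.

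**Keywords:** Best Approximation; Dykstra's Algorithm; Bregman Projections; Type and Cotype; Kalton–Peck Space

**MSC2020 Classification:** 41A65; 90C25; 46B07; 46B20; 65J05

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space. Given closed convex sets $C_1,\dots,C_m\subseteq X$ with nonempty intersection $C$, the best approximation problem asks for the point of $C$ closest to a given $x_0$. In Hilbert spaces, the algorithm of Dykstra [10], as extended by Boyle and Dykstra [7], solves this problem using only the projections onto the individual sets. It converges strongly and needs no constraint qualification.

Outside Hilbert spaces, the natural version of the method uses Bregman projections. Call $f:X\to(-\infty,+\infty]$ *admissible* if it is proper, lower semicontinuous, convex, Legendre in the sense of [3], co-finite (that is, $\operatorname{dom}f^*=X^*$) and Fréchet differentiable on $\operatorname{intdom}f\neq\emptyset$. Its Bregman distance is
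$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle ,$$
and $P^f_Sy$ denotes the minimizer of $D_f(\cdot,y)$ over a closed convex set $S$ that meets $\operatorname{intdom}f$. Extend the list of sets periodically, put $q_{-m+1}=\dots=q_0:=0$ and define
$$\text{(DB)}\qquad x_n:=P^f_{C_n}\nabla f^*\big(\nabla f(x_{n-1})+q_{n-m}\big),\qquad q_n:=\nabla f(x_{n-1})+q_{n-m}-\nabla f(x_n).$$
We say that $f$ has the *Dykstra property* if $x_n\to P^f_Cx_0$ in norm whenever $C\cap\operatorname{intdom}f\ne\emptyset$ and $x_0\in\operatorname{intdom}f$. We call $X$ a *Dykstra space* if some admissible function on $X$ has this property. This notion is invariant under isomorphisms.

The scheme (DB) was introduced by Censor and Reich [9] and studied in Euclidean spaces by Bauschke and Lewis [5] and by Bregman, Censor and Reich [8]. Pinto and Pischke obtained the first convergence theorem in infinite dimensions, as a consequence of a quantitative analysis.

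**Theorem 1.1** ([17, Theorem 3.10]). *Let $f$ be admissible, and let $D_f(x,\cdot)$ have bounded sublevel sets for each $x\in\operatorname{intdom}f$. Suppose that on each bounded subset of $\operatorname{intdom}f$ there are constants $c,c'>0$ with*
$$\text{(C1)}\quad D_f(x,y)\ge c\|x-y\|^2,\qquad\qquad\text{(C2)}\quad\|\nabla f(x)-\nabla f(y)\|\le c'\|x-y\|.$$
*Then $f$ has the Dykstra property.*

They leave open whether these hypotheses can be met outside Hilbert spaces, and with it whether the method is limited to such spaces [17, Remark 2.4 and Section 4]. A standard argument, recalled in Remark 2.1, shows that (C1) and (C2) force $X$ to be isomorphic to a Hilbert space. The question about the method itself remains. The related results in Banach spaces known to us concern subspaces under regularity assumptions [2] or different algorithms [4].

In this paper we answer that question. Recall that $X$ is *near Hilbert* if it has type $r$ for all $r\in[1,2)$ and cotype $r$ for all $r>2$. Among reflexive spaces, we prove
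$$\{\text{spaces isomorphic to a Hilbert space}\}\subsetneq\{\text{Dykstra spaces}\}\subsetneq\{\text{near Hilbert spaces}\}.$$
The central result is the second inclusion (Theorem 3.7). It shows that no admissible function at all makes the method converge in general on $\ell_p$, $L^p[0,1]$, the Sobolev spaces $W^{k,p}$ or the Schatten classes $S_p$, where $1<p<\infty$ and $p\ne2$. Failure already occurs for two sets with $C_2\subseteq C_1$. This inclusion is strict by Proposition 3.9. The first inclusion is strict by an extension of Theorem 1.1 (Theorem 3.10) that applies on the Kalton–Peck space (Theorem 3.11).

For Theorem 3.7, we use a stabilization theorem of Odell, Rosenthal and Schlumprecht [16] to find copies of $\ell_p^3$ on which $f$ is almost radial. The set $C_1$ is a countable intersection of halfspaces, and its correction term is a nonnegative combination of their normals. Convergence would require the coefficients to decay. Since the sphere of $\ell_p^3$ has different orders of curvature at different points, the vertices of $C_2$ can instead pass the mass from each coefficient to the next with almost no loss. A fixed point argument arranges that the iterates change vertex at the right times.

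## 2. Assumptions and lemmas

Let $f$ be admissible. We use the following standard facts (see [3, 6, 17]).

- The gradient $\nabla f:\operatorname{intdom}f\to X^*$ is a norm-continuous bijection.
- If $x\in\operatorname{intdom}f$ and $D_f(x,y_i)\to0$, then $\nabla f(y_i)\to\nabla f(x)$ in norm (Šmulian's lemma).
- In (DB), $x_n$ minimizes $f-\langle\cdot,\nabla f(x_{n-1})+q_{n-m}\rangle$ over $C_n$, and $q_n$ is normal to $C_n$ at $x_n$.

We also use the 3-point identity
$$\langle x-y,\nabla f(z)-\nabla f(y)\rangle=D_f(x,y)+D_f(y,z)-D_f(x,z).\tag{1}$$
The function $f$ is *totally convex* if $D_f(x_i,y)\to0$ implies $x_i\to y$ for each $y\in\operatorname{intdom}f$. It is *sequentially consistent* if $D_f(x_i,y_i)\to0$ implies $x_i-y_i\to0$ for bounded sequences in $\operatorname{intdom}f$.

**Remark 2.1.** Under (C1) and (C2), $D_f(x,y)$ is comparable to $\|x-y\|^2$ near any point $x\in\operatorname{intdom}f$. Let $\Sigma_j=\pm h_1\pm\dots\pm h_j$, with small vectors $h_i$ and independent random signs. Then
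$$\mathbb E\,D_f(x+\Sigma_n,x)=\sum_{j\le n}\mathbb E\,D_f(x+\Sigma_j,x+\Sigma_{j-1}).$$
So $X$ has type 2 and cotype 2, and it is isomorphic to a Hilbert space by Kwapień's theorem [14].

The rest of this section prepares the negative result. The iteration is unaffected, up to the obvious identifications, if we translate $f$, add a continuous affine function to it, or multiply $f$ or the norm by a positive constant.

**Lemma 2.2.** *After such changes, $f(0)=0$ and $\nabla f(0)=0$, and there are $L\ge1$ and $\nu\in(0,1]$ such that:*

(N1) *the closed ball of radius $100$ about $0$ lies in $\operatorname{intdom}f$, and $\|\nabla f\|\le L$ on it;*

(N2) *$f(x)\ge10\|x\|$ whenever $\|x\|\ge1$;*

(N3) *$f(x)\le\nu$ implies $\|x\|<1$ and $\|\nabla f(x)\|\le1/2$.*

*Proof.* The function $f^*$ is convex and continuous on a reflexive space, so it is Fréchet differentiable at some $u$. By duality, every minimizing sequence of $f-u$ converges in norm to $\nabla f^*(u)$ (see [6]). Move this point to $0$ and subtract the tangent. Scale the norm to get (N1). Now $f$ has a positive infimum on the unit sphere, so scaling $f$ gives (N2) by convexity. Finally, (N3) follows from the continuity of $\nabla f$ at $0$. □

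Fix a plane $Y_0\subseteq X$ with a basis $e_0,e_1$, taken so long that its coefficient functionals have norm at most $1/400$. Put $\varrho:=\nu/(4L)$.

**Lemma 2.3.** *There is $M$ such that for every $x$ with $\|x\|\le\varrho$, some $\hat x\in x+Y_0$ satisfies $\|\hat x\|\le2\varrho$ and*
$$D_f(\hat x+y,\hat x)\le M\|y\|^2\qquad(y\in Y_0,\ \|y\|\le1).$$

*Proof.* Take a Euclidean norm $\|\cdot\|_2\ge\|\cdot\|$ on $Y_0$. Let $y_0$ maximize $f(x+y)-(L/\varrho)\|y\|_2^2$ over $y\in Y_0$ with $\|y\|\le2$. Comparison with $y=0$ gives $\|y_0\|\le\varrho$. At $\hat x:=x+y_0$, a paraboloid therefore touches $f|_{x+Y_0}$ from above, and $D_f(\hat x+y,\hat x)\le(L/\varrho)\|y\|_2^2$ for $\|y\|\le1$. □

We need two results from the local theory of Banach spaces.

**Proposition 2.4.**

(a) (Maurey and Pisier [15]) *If $X$ is not near Hilbert, then $\ell_p$ is finitely representable in $X$ for some $p\in[1,\infty]\setminus\{2\}$.*

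(b) ([16, Second Stabilization Principle]) *For all $\Lambda,\eta>0$ and $k\in\mathbb N$ there is $N$ with the following property. Every $\Lambda$-Lipschitz function on $\ell_p^N$ oscillates by less than $\eta$ on the unit sphere of the span of some $k$ nonzero, disjointly supported vectors.*

Assume from now on, until Corollary 3.8, that $X$ is not near Hilbert. Since $\ell_{3/2}$ is finitely representable in $\ell_1$ and in $\ell_\infty$, we may take $1<p<\infty$ in (a). Every subspace of finite codimension $d$ then contains 2-isomorphic copies of all $\ell_p^N$. To see this, split a long $\ell_p$-basis into groups of $d+1$ vectors, and choose a nonzero vector of the subspace in the span of each group.

Write $|\cdot|$ for the norms of $\ell_p^3$ and its dual. Put $Z:=2^{-1/p}(0,1,-1)$. If $p>2$, let
$$R:=2^{-1/p}(0,1,1),\qquad S:=(1,0,0),$$
and if $p<2$, interchange $R$ and $S$. Let $R^*,S^*,Z^*$ be the dual basis, and set
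$$\alpha:=\min\{p,2\}<\beta:=\max\{p,2\},\qquad\alpha':=\frac{\alpha}{\alpha-1}\ge2,\qquad g(\xi):=|R^*+\xi Z^*|-1 .$$
The function $g$ is even and convex. For some $\chi\in(0,1]$ we have
$$1\le|S+\xi Z|\le1+|\xi|^\beta,\qquad g(\xi)\le|\xi|^{\alpha'},\qquad g(\xi)\ge\chi|\xi|^{\alpha'}\ \text{ if }|\xi|\le1.\tag{2}$$
Indeed, each norm here is either $(1+|\xi|^r)^{1/r}$ with $r>2$, or $\big(\frac12|1+\xi|^r+\frac12|1-\xi|^r\big)^{1/r}$ with $1<r<2$. The latter is at most $(1+\xi^2)^{1/2}$ and has positive second derivative at $0$. Note that (2) remains true if $R$ is replaced by $-R$.

The next lemma is a variant of [16, Theorem 6].

**Lemma 2.5.** *Let $\eta_j>0$ and integers $J(j)\ge j+2$ be given. There are subspaces $E_1,E_2,\dots$ of $X$, each identified with $\ell_p^3$ so that $\|y\|\le|y|\le2\|y\|$, with the following properties. Put $Y_n:=Y_0+E_1+\dots+E_n$ and $Y:=\overline{\bigcup_nY_n}$.*

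(i) *The sums are direct, and the natural projections $P_n:Y\to Y_n$ have norm at most $2$. In particular, $\pi_j:=P_j-P_{j-1}$ satisfies $\|\pi_jx\|\le4\|x\|$ and $|\pi_jx|\le8\|x\|$.*

(ii) *$|\langle y,\nabla f(x)\rangle|\le2^{-j}\|y\|$ for $y\in E_j$ and $x\in Y_{j-1}$ with $\|x\|\le2$.*

(iii) *If $x\in Y_{J(j)}$, $\|x\|\le2$, $y\in E_j$ and $|y|=|\pi_jx|$, then $|f(x-\pi_jx+y)-f(x)|\le\eta_j$.*

*Proof.* Given $d$ and $\eta$, there is $N$ with the following property. Let $W\subseteq X$ be a 2-isomorphic copy of $\ell_p^N$ and let $\dim V\le d$. Then $W$ has a block subspace $E\cong\ell_p^3$ on whose unit sphere all the functions
$$y\mapsto f(v+ry)\qquad(v\in V,\ \|v\|\le10,\ 0\le r\le16)$$
oscillate by at most $\eta$. This follows by applying Proposition 2.4(b) repeatedly to a net of pairs $(v,r)$, whose size depends only on $d$, $\eta$ and $L$.

We choose $W_1,W_2,\dots$ recursively, as in Mazur's construction of basic sequences. Put $U_j:=Y_0+W_1+\dots+W_j$, and fix finitely many unit functionals that norm $U_j$ up to the factor $2$. Let $N_j$ be the above number for $d=\dim U_{j-1}+3J(j)$ and $\eta=\eta_j$. Take $W_j\cong\ell_p^{N_j}$ in the common kernel of the functionals fixed for $U_0,\dots,U_{j-1}$ and of a finite $2^{-j}$-net of the compact set $\{\nabla f(x):x\in U_{j-1},\|x\|\le2\}$. Then (i) and (ii) hold for any choice of $E_j\subseteq W_j$.

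For given $n$, choose $E_j$ arbitrarily for $j>n$. Then choose $E_n,\dots,E_1$ in this order, using $V=U_{j-1}+E_{j+1}+\dots+E_{J(j)}$. This gives (iii) for $j\le n$. The sequences of isometric embeddings $\ell_p^3\to\ell_p^{N_j}$ form a compact product space. Each instance of (iii) is a closed condition on it, since it suffices to test $\|x\|<2$. Hence all instances can be satisfied at once. □

## 3. Main results

### 3.1. Construction of the two sets

Put
$$\varepsilon_k:=2^{-k-10},\qquad c_1:=1,\quad c_{k+1}:=c_k-\varepsilon_k,\qquad\gamma_k:=\frac{\chi\varepsilon_k}{40},\qquad\delta_k:=\frac{\gamma_k\varepsilon_k}{4},$$
so that $c_k>0.999$. Constants in $O(\cdot)$ depend only on $f$, $e_0$ and $e_1$. We choose the remaining parameters in the following order.

(P1) Take $\tau\in(0,1/25]$ so small that $\hat v_0:=\tau(e_0-\frac34e_1)$ satisfies $\|\hat v_0\|\le\varrho$ and $M\|\hat v_0\|^2\le\tau/16$.

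(P2) Take $0<s_1\le\min\{\delta_1,\tau,\varrho\}/100$, small enough for Lemmas 3.1 and 3.3, and put $s_{k+1}:=s_k\delta_k/4$. Then $s_k/\delta_k$ decreases, and $\log(1/s_k)$ grows quadratically in $k$.

(P3) Take $t_k>0$ with $t_{k+1}\le t_k/2$, $t_{k+1}/t_k\to0$, $4Lt_k\le s_k^2$ and
$$L\Big(\frac{5t_k}{\varepsilon_ks_k^2}\Big)^{\beta}\le s_k^2\Big(\frac{\varepsilon_kt_{k+1}}{32}\Big)^{\alpha}.\tag{3}$$
One can take $t_{k+1}=t_k^{\kappa}$ with $1<\kappa<\beta/\alpha$ and $t_1$ small. This is where $p\neq2$ is used.

(P4) Take a nonincreasing sequence $0<\eta_k\le s_k^2$, small enough for Proposition 3.4. Then take nondecreasing integers $J=J(k)\ge k+2$ with $8\cdot2^{-J}+40Lt_{J+1}/t_J\le\eta_k$.

Apply Lemma 2.5, and let $R_j,S_j,Z_j\in E_j$ correspond to $R,S,Z$. Let $e_0^*,e_1^*$ be the coefficient functionals composed with $P_0$. They have norm at most $1/200$. Put
$$z_j:=t_jZ_j,\qquad z_j^*:=t_j^{-1}Z^*\circ\pi_j,\qquad y_j:=z_j-z_{j+1},\qquad Q_j:=c_je_0^*+z_1^*+\dots+z_j^*.$$
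Then $\langle y_i,Q_j\rangle$ is $1$ for $i=j$ and $0$ otherwise, and $\langle e_0,Q_j\rangle=c_j$. We extend the functionals $e_i^*$ and $z_j^*$ to $X$ with the same norms.

By Lemma 2.3, choose
$$\hat x\in\sum_{j\ge1}s_j\gamma_jz_{j+1}+Y_0,$$
and write $\hat f(x):=D_f(\hat x+x,\hat x)$. Replacing $R_j$ by $-R_j$ if necessary, we may assume that $\langle R_j,\nabla f(\hat x)\rangle\ge0$ for all $j$.

The first set is
$$A:=\{a\in Y:\ \langle a-\hat x,Q_j\rangle\le c_j\text{ for all }j\},$$
a closed convex cone with vertex $\hat x+e_0$. For $u\in X^*$ put
$$F(u):=\langle e_0,u\rangle,\qquad\lambda_j(u):=\langle y_j,u\rangle,\qquad\mu_j(u):=\langle z_j,u\rangle=\sum_{i\ge j}\lambda_i(u).$$
Suppose that $u$ is normal to $A$ at $a$. Then $u$ is nonpositive on $\{x\in Y:\langle x,Q_j\rangle\le0\text{ for all }j\}$. In particular, it vanishes on $e_1$, on all $R_j$ and $S_j$, and on $e_0-\sum_jc_jy_j$. Hence
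$$\lambda_j(u)\ge0,\qquad F(u)=\sum_jc_j\lambda_j(u)=\langle a-\hat x,u\rangle=\max_{x\in A}\langle x-\hat x,u\rangle.\tag{4}$$
Moving from $a$ in the direction $y_j$ also shows that $\lambda_j(u)>0$ implies $\langle a-\hat x,Q_j\rangle=c_j$.

The second set depends on a sequence of *thresholds* $\theta=(\theta_k)\in[0,2]^{\mathbb N}$. For $k\ge1$ put
$$v_k^0:=P_k\hat x+s_k\gamma_kz_{k+2}-s_k\big(e_0-(1-\theta_k)e_1\big)+s_k^2(S_k+S_{k+2}).$$
Let $r_k$ minimize $f(v_k^0+rR_{k+1})-s_k^2r$ over $r\ge s_k^2$, and set
$$v_k:=v_k^0+r_kR_{k+1},\qquad\hat v_k:=v_k-\hat x,\qquad\sigma_k:=\langle R_{k+1},\nabla f(v_k)\rangle .$$
Note that $v_k\in Y_{k+2}$ and $\pi_{k+1}v_k=r_kR_{k+1}$. With $v_0:=\hat x+\hat v_0$, define
$$B=B(\theta):=\overline{\operatorname{conv}}\{\hat x,v_0,v_1,v_2,\dots\}.$$
Each generator $v$ satisfies $\langle v-\hat x,Q_j\rangle\le\tau c_j$ for all $j$. Thus $B\subseteq A$.

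**Lemma 3.1.** *For $k\ge1$, the point $v_k$ is well defined and depends continuously on $\theta_k$. Moreover, $r_k\le8$, $\sigma_k\ge s_k^2$, and*
$$\hat f(\hat v_k),\qquad\langle\hat v_k,\nabla\hat f(\hat v_k)\rangle,\qquad\hat f(-\hat v_k/2)$$
*are all $O(s_k^2)$. Finally, $f\le\nu$ on $B$.*

*Proof.* For $x=v_k^0+rR_{k+1}$ we have $r\le8\|x\|$. By (N2), the objective is therefore at least $2$ if $\|x\|\ge1$. At $r=s_k^2$ it is at most $\nu/2+O(s_k)$. So a minimizer exists, with $r_k\le8$ and $f(v_k)\le\nu$. Strict convexity gives uniqueness and continuity. As $f(\hat x),f(v_0)\le\nu$, we get $f\le\nu$ on $B$.

Optimality gives $\sigma_k\ge s_k^2$, with equality unless $r_k=s_k^2$. In both cases $r_k\sigma_k=O(s_k^2)$.

The vector $o:=v_k^0-\hat x$ lies within $O(s_k^2)$ of a vector in $Y_0$ of norm $O(s_k)$. So $\hat f(\pm2o)=O(s_k^2)$ by Lemma 2.3. Since $\hat f$ is convex and nonnegative,
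$$\langle x,\nabla\hat f(\hat v_k)\rangle\le\hat f(x)+\langle\hat v_k,\nabla\hat f(\hat v_k)\rangle\quad\text{for all }x.\tag{5}$$
Taking $x=2o$ and using $\hat v_k=o+r_kR_{k+1}$, we obtain
$$\tfrac12\langle\hat v_k,\nabla\hat f(\hat v_k)\rangle+r_k\langle R_{k+1},\nabla f(\hat x)\rangle\le\tfrac12\hat f(2o)+r_k\sigma_k=O(s_k^2).$$
Both terms on the left are nonnegative, and $\hat f(\hat v_k)\le\langle\hat v_k,\nabla\hat f(\hat v_k)\rangle$. This proves the first two bounds.

The point $\hat x-\hat v_k/2$ lies within $O(s_k^2)$ of a point of $Y_{k+2}$ whose component in $E_{k+1}$ is $-r_kR_{k+1}/2$. Reversing this component, Lemma 2.5(iii) gives
$$\hat f(-\hat v_k/2)\le\hat f\big(\tfrac12\hat v_k+\tfrac12(-2o)\big)+r_k\langle R_{k+1},\nabla f(\hat x)\rangle+O(s_k^2)=O(s_k^2).\qquad\square$$

### 3.2. Fundamental identities and bounds

Put $\bar u:=Q_1+e_1^*$, and define $x_0$ by $\nabla f(x_0)=\nabla f(\hat x)+\bar u$. Run (DB) with $C_1=A$ and $C_2=B$. For $n\ge1$ write
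$$a_n:=x_{2n-1},\qquad b_n:=x_{2n},\qquad u_n:=q_{2n-1}.$$
Set also $u_0:=Q_1$, which is normal to $A$ at its vertex, and define $b_0$ by $\nabla f(b_0)=\nabla f(\hat x)+e_1^*$. Then, for all $n\ge1$:

- $a_n$ minimizes $f-\langle\cdot,\nabla f(b_{n-1})+u_{n-1}\rangle$ over $A$;
- $u_n=u_{n-1}+\nabla f(b_{n-1})-\nabla f(a_n)$ is normal to $A$ at $a_n$;
- $b_n$ maximizes $H_n(b)-D_f(b,\hat x)$ over $B$, where $H_n(b):=\langle b-\hat x,\bar u-u_n\rangle$.

The last item uses $\nabla f(x_0)-\nabla f(a_n)=q_{2n-1}+q_{2n-2}$. Let $G_n$ be the value of that maximum. Write $F_n,\lambda_j(n),\mu_j(n)$ for the values of $F,\lambda_j,\mu_j$ at $u_n$, and put
$$\Phi_n:=F_n+G_n,\qquad d_k(n):=F_n+\gamma_k\lambda_{k+1}(n)-\theta_k .$$
Up to a constant, $\Phi_n$ is the objective in the familiar description of Dykstra's method as dual block minimization (see [8, 11]).

**Lemma 3.2.** *For all $n,k\ge1$:*

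(i) *$\Phi_{n+1}\le\Phi_n-D_f(a_{n+1},b_n)$;*

(ii) *$\|a_n\|\le1$, $\ 0\le G_n\le0.01$, $\ \Phi_n\le1.02$ and $\sum_j\lambda_j(n)\le1.03$;*

(iii) *$|\lambda_k(n)-\lambda_k(n-1)|\le s_k$;*

(iv) *$H_n(v_0)=\tau(\frac14-F_n)$ and $s_kd_k(n)\le H_n(v_k)\le s_kd_k(n)+s_{k+1}\le2s_k$.*

*Proof.* Put $a=a_{n+1}-\hat x$ and $b=b_n-\hat x$. We have $\bar u-u_n=q_{2n}+\nabla\hat f(b)$ and $\bar u-u_{n+1}=q_{2n}+\nabla\hat f(a)$. Normality of $q_{2n}$ and (4) give
$$G_{n+1}\le\langle b,q_{2n}\rangle+\langle a,\nabla\hat f(a)\rangle-\hat f(a),\qquad F_{n+1}\le F_n+\langle a,\nabla\hat f(b)-\nabla\hat f(a)\rangle.$$
Adding these and using $G_n=\langle b,q_{2n}+\nabla\hat f(b)\rangle-\hat f(b)$ proves (i).

Direct computation gives the formula for $H_n(v_0)$ and
$$H_n(v_k)=s_kd_k(n)+\sum_{j>k}s_j\gamma_j\mu_{j+1}(n).\tag{6}$$
Hence $0\le G_n\le\max\{\tau/4,2s_1F_n\}$.

Comparing $a_n$ with $\hat x\in A$ yields
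$$f(a_n)\le f(\hat x)+\langle a_n-\hat x,\nabla f(b_{n-1})\rangle+F_{n-1}.$$
Here $\|\nabla f(b_{n-1})\|\le1$, so (N2) gives $\|a_n\|\le1$ whenever $F_{n-1}\le2$. This applies to $n=1$, as $F_0=1$. By monotonicity of $\nabla f$, we then have $F_1\le\langle a_1-\hat x,Q_1+e_1^*\rangle\le1.01$. So $\Phi_1\le1.02$, and (ii) and (iv) follow from (i), (4) and (6). Finally, (iii) follows from $\|u_n-u_{n-1}\|\le2L$ and $\|y_k\|\le2t_k$. □

The numbers $d_k(n)$ determine which generator of $B$ is selected.

**Lemma 3.3.** *Suppose that $F_n\ge1/2$ and $d_j(n)\le-\delta_j$ for $1\le j<k$. Then $G_n\le2s_k$. If also $d_k(n)\ge\delta_k$, then $b_n=v_k$.*

*Proof.* The first claim follows from Lemma 3.2(iv). For the second, it suffices to check the optimality condition
$$\langle v_k-v,\nabla\hat f(\hat v_k)\rangle\le H_n(v_k)-H_n(v)$$
for every generator $v\ne v_k$.

Let $v=v_j$ with $j\ge1$, and put $i=\min\{j,k\}$. The right side is at least $s_i\delta_i/2$. The left side is $O(s_i^2)$, by Lemma 3.1 and (5) with $x=-\hat v_j/2$. The same bounds hold for $v=\hat x$ with $i=k$. For $v=v_0$, the right side is at least $\tau/4$, and the left side is at most $\tau/16+O(s_k^2)$ by (5) with $x=-\hat v_0$. So the condition holds in all cases if $s_1$ is small. □

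### 3.3. Transfer of mass

The next proposition is the main estimate. While $v_k$ is selected, the sum $\lambda_k+\lambda_{k+1}$ is almost conserved, and mass can essentially move only from $\lambda_k$ to $\lambda_{k+1}$.

**Proposition 3.4.** *Let $n\ge2$, and suppose that $b_{n-1}=b_n=v_k$ and $\lambda_k(n)>0$. Put $\Delta\lambda_j:=\lambda_j(n)-\lambda_j(n-1)$ and $\Omega:=\Phi_{n-1}-\Phi_n$. Then*
$$|\Delta\lambda_k+\Delta\lambda_{k+1}|\le\frac{\varepsilon_k}2\,\Omega,\qquad-\frac{\varepsilon_k}2\,\Omega\le\Delta\lambda_{k+1}\le\frac{\Omega}{2\gamma_k}.$$

*Proof.* Write $a=a_n$, $v=v_k$, $r=r_k$, $\sigma=\sigma_k$ and $J=J(k)$. Put
$$w:=\nabla f(a)-\nabla f(v)=u_{n-1}-u_n,\qquad\mathcal E:=\langle a-v,w\rangle=D_f(a,v)+D_f(v,a).$$
By (4), $\Omega=F_{n-1}-F_n-\langle v-\hat x,w\rangle\ge\mathcal E$. Since $\lambda_j=\mu_j-\mu_{j+1}$, it suffices to prove
$$0\le-\langle z_{k+1},w\rangle\le\frac{16\,\mathcal E}{\chi\varepsilon_k},\qquad|\langle z_j,w\rangle|\le\frac{\varepsilon_k\mathcal E}4\quad(j=k,k+2).\tag{7}$$
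Below, $o(1)$ denotes a quantity that tends to $0$ with $\eta_k$, at a rate depending only on $p$, $L$ and $s_k$. We absorb such terms only into positive quantities fixed before (P4). This specifies how small $\eta_k$ has to be.

*Step 1: truncation.* We claim that
$$D_f(P_Ja,v)\le D_f(a,v)+\eta_k,\qquad D_f(P_Ja,a)\le\eta_k.\tag{8}$$
Choose $a'=P_Ja+\sum_{i>J}\zeta_iz_i$ so that $\langle a'-\hat x,Q_j\rangle=c_j$ for all $j>J$. Then $|\zeta_{J+1}|\le19/t_J$ and $|\zeta_i|\le1$ for $i>J+1$, so $\|a'-P_Ja\|\le20t_{J+1}/t_J$.

We have $a'\in A$ and $\langle a-a',Q_j\rangle\le0$ for all $j$. Hence $\langle a-a',u_n\rangle\ge0\ge\langle a-a',u_{n-1}\rangle$, and so
$$\langle a-P_Ja,w\rangle\le40Lt_{J+1}/t_J.$$
By Lemma 2.5(ii), $|\langle a-P_Ja,\nabla f(x)\rangle|\le4\cdot2^{-J}$ for $x=v$ and for $x=P_Ja$. The second case gives $f(P_Ja)\le f(a)+4\cdot2^{-J}$. Now (8) follows from the definition of $D_f$ and (P4).

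*Step 2: reduction to $\ell_p^3$.* Let $x\in Y_J$ with $\|x\|\le2$, let $x'\in\operatorname{intdom}f$, and let $\varphi$ be the restriction of $\nabla f(x')$ to $E_{k+1}$. Replace $\pi_{k+1}x$ by the vector of the same norm on which $\varphi$ is largest. Since Bregman distances are nonnegative, Lemma 2.5(iii) gives
$$D_f(x,x')\ge|\varphi|\,|\pi_{k+1}x|-\langle\pi_{k+1}x,\varphi\rangle-\eta_k.\tag{9}$$
For $x=x'=v$ this says $|\varphi|\le\sigma+\eta_k/r$, while $\langle R,\varphi\rangle=\sigma$. As $r,\sigma\ge s_k^2$ and $R^*$ is the only norming functional of $R$, we get
$$\nabla f(v)|_{E_{k+1}}=\sigma R^*+o(1).$$
The functional $w$ vanishes on $R_{k+1}$ and $S_{k+1}$. So there is $\xi\in\mathbb R$ with
$$\nabla f(a)|_{E_{k+1}}=\sigma(R^*-\xi Z^*)+o(1),\qquad-\langle z_{k+1},w\rangle=\sigma\xi t_{k+1}.$$

Put $y:=\pi_{k+1}a$, $\zeta:=-\langle y,Z^*\rangle$ and $\rho:=|y|-\langle y,R^*\rangle$. Since $\lambda_k(n)>0$, the $k$-th constraint of $A$ is active at $a$. Subtracting it from the next constraint gives $\langle a-\hat x,z_{k+1}^*\rangle\le-0.99\,\varepsilon_k$. As $\langle\hat x,z_{k+1}^*\rangle=s_k\gamma_k$, it follows that
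$$\zeta\ge\varepsilon_kt_{k+1}/2.$$
By the definition of $g$,
$$\xi'\zeta\le\rho+g(\xi')|y|\quad\text{for all }\xi'\in\mathbb R.\tag{10}$$
Taking $\xi'=(\zeta/16)^{\alpha-1}$ and using $|y|\le8$ and (2), we obtain
$$\rho\ge8(\varepsilon_kt_{k+1}/32)^\alpha.\tag{11}$$
Now apply (9) to the pairs $(P_Ja,v)$, $(P_Ja,a)$ and $(v,a)$. With (8) and (11), this gives
$$D_f(a,v)\ge\sigma\rho-o(1)\ge\sigma\rho/2,\tag{12}$$
$$\xi\zeta\ge\rho+g(\xi)|y|-o(1)>g(\xi)|y|,\tag{13}$$
$$D_f(v,a)\ge\sigma r\,g(\xi)-o(1).\tag{14}$$

*Step 3: the block $E_{k+1}$.* By (13), $\xi>0$. If $\xi\le1$, then $g(\chi\xi/2)\le\chi g(\xi)/4$ by (2). So (10) with $\xi'=\chi\xi/2$, together with (13), gives $\rho\ge\chi\xi\zeta/4$. By (12),
$$\mathcal E\ge\chi\sigma\xi\zeta/8\ge(\chi\varepsilon_k/16)\,\sigma\xi t_{k+1}.$$
If $\xi>1$, then $g(\xi)\ge\chi\xi$ by convexity, and (14) gives $\mathcal E\ge\chi\sigma r\xi/2\ge(\chi/2)\sigma\xi t_{k+1}$. This proves the first part of (7).

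*Step 4: the blocks $E_k$ and $E_{k+2}$.* Let $j\in\{k,k+2\}$ and $x_\pm:=v\pm(4/\varepsilon_k)z_j$. The components of $v$, $x_+$ and $x_-$ in $E_j$ have the form $s_k^2S_j+hZ_j$ with $|h|\le5t_k/\varepsilon_k$. By (2) and Lemma 2.5(iii),
$$f(x_\pm)\le f(v)+L\Big(\frac{5t_k}{\varepsilon_ks_k^2}\Big)^\beta+\eta_k .$$
Using (3), (11) and (12), we conclude that
$$D_f(x_\pm,v)\le f(x_+)+f(x_-)-2f(v)\le\sigma\rho/2\le D_f(a,v).$$
By (1), $\langle x_\pm-v,w\rangle\le D_f(x_\pm,v)+D_f(v,a)\le\mathcal E$. This is the second part of (7). □

### 3.4. Choice of the thresholds and failure of convergence

The value of $F_n$ at the end of the $k$-th transfer depends on all the thresholds. We therefore choose them simultaneously. Give $[0,2]^{\mathbb N}$ the product topology.

**Lemma 3.5.** *For each $n$, both $u_n$ (in norm) and $\Phi_n$ depend continuously on $\theta$.*

*Proof.* Let $\theta^i\to\theta$, and let $u^i\to u$ in norm. Let $x^i$ minimize $f-u^i$ over $B(\theta^i)$, and let $x$ minimize $f-u$ over $B(\theta)$. By Lemma 3.1, $x$ is a norm limit of points of $B(\theta^i)$. Hence
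$$\liminf_i\,\langle x-x^i,\nabla f(x^i)-u\rangle\ge0 .$$
By reflexivity, $(R_j)$ is weakly null, so $v_k\to\hat x$ weakly, uniformly in $\theta$. The infimum of a fixed functional over $B(\theta)$ is therefore continuous in $\theta$. This gives
$$\liminf_i\,\langle x^i-x,\nabla f(x)-u\rangle\ge0 .$$
By convexity, these two inequalities show that the optimal values converge. Adding them gives $D_f(x,x^i)\to0$, and hence $\nabla f(x^i)\to\nabla f(x)$ in norm. The same argument applies to the fixed set $A$, since the relevant minimizers lie in the unit ball. The lemma follows by induction on $n$. □

**Proposition 3.6.** *There is $\theta$ such that $\Phi_n\ge0.9$ for all $n$.*

*Proof.* The sets $\{\theta:\Phi_N\ge0.9\}$ are compact and decrease with $N$. So it suffices to treat a fixed $N$. Put $M_1:=0.99$ and $M_{k+1}:=M_k-4\varepsilon_k$, so that $M_k>0.98$. Put $\Psi_k(n):=\Phi_n+\gamma_k\lambda_{k+1}(n)$. By Lemma 3.5 and the Schauder–Tychonoff theorem, there is $\theta\in[0,2]^{\mathbb N}$ such that, for all $k$,
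$$\theta_k=\max_{1\le n\le N}\Big[\min_{1\le i\le n}\Psi_k(i)-2\delta_k-\frac2{\varepsilon_k}\big(M_k-\varepsilon_k-\lambda_{k+1}(n)\big)^+\Big]^+.\tag{15}$$

Suppose that $\Phi_N<0.9$. We reach a contradiction by constructing an infinite sequence $1=n_0<n_1<\dots$ of integers below $N$ such that, for each $k\ge1$:

(a) $\lambda_k(n_{k-1})\ge M_k$;

(b) $\lambda_j(n)\le0.1$ whenever $j>k$ and $n\le n_{k-1}$;

(c) if $1\le j<k$, $n\ge n_{k-1}$ and $\lambda_{j+1}(n)<M_{j+1}$, then $d_j(n)\le-\delta_j$.

For $k=1$, these properties and $n_0<N$ follow from $\lambda_1(1)\ge1-s_1$. Given $n_{k-1}$, let $n_k$ be the first $n>n_{k-1}$ at which
$$d_k(n)<\delta_k,\quad\text{or}\quad\lambda_{k+1}(n)\ge M_k-\varepsilon_k,\quad\text{or}\quad n=N.$$
Call $i$ *free* if $n_{k-1}<i<n_k$ and $\lambda_k(i)<M_k$. We first show by induction on $n$ that
$$\lambda_k(n)+\lambda_{k+1}(n)\ge M_k-\varepsilon_k\qquad(n_{k-1}\le n\le n_k).\tag{16}$$

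Suppose that (16) holds at a free index $i$. Then $F_i>0.9$, $\lambda_k(i)>0$, and $\lambda_j(i)\le0.1$ for $j\ne k,k+1$. So $b_i=v_k$ by (c) and Lemma 3.3. Proposition 3.4 thus applies to any step between two consecutive free indices at which (16) holds.

Now let $i_0$ be the last index in $[n_{k-1},n]$ with $\lambda_k(i_0)\ge M_k$. All indices strictly between $i_0$ and $n$ are free. Estimate the first and last steps by Lemma 3.2(iii), and the others by Proposition 3.4. This gives
$$\lambda_k(n)+\lambda_{k+1}(n)\ge M_k-4s_k-0.51\,\varepsilon_k,$$
which proves (16).

By (16), $\Phi_{n_k}>0.9$, so $n_k<N$. Also (b) holds for $k+1$. We claim that
$$\lambda_{k+1}(n_k)\ge M_k-3\varepsilon_k,\qquad\theta_k\ge\Psi_k(n_k)-3\delta_k.\tag{17}$$

*Case 1: $d_k(n_k)<\delta_k$.* By (16), (c) and Lemma 3.3, $G_{n_k}\le2s_{\max\{k-1,1\}}\le\delta_k$. Therefore
$$\theta_k>\Psi_k(n_k)-2\delta_k>0,$$
which gives the second part of (17). It also shows that the maximum in (15) is attained at some $n^*<n_k$ with $\lambda_{k+1}(n^*)>M_k-2\varepsilon_k$. By (b), $n^*>n_{k-1}$.

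Let $n^*<n\le n_k$, and suppose that $\lambda_{k+1}(i)\ge M_k-3\varepsilon_k$ for $n^*\le i<n$. Then all these $i$ are free, so Proposition 3.4 and Lemma 3.2(iii) give
$$\lambda_{k+1}(n)\ge\lambda_{k+1}(n^*)-0.51\,\varepsilon_k-s_k\ge M_k-3\varepsilon_k.$$
The first part of (17) follows by induction.

*Case 2: $\lambda_{k+1}(n_k)\ge M_k-\varepsilon_k$.* The first part of (17) is clear. By (15), it remains to show that $\Psi_k(i)\ge\Psi_k(n_k)-\delta_k$ for all $i\le n_k$. Take $i_0$ as above for $n=n_k$. For $i_0\le i\le n_k$, Proposition 3.4 and Lemma 3.2(iii) give
$$\lambda_{k+1}(n_k)-\lambda_{k+1}(i)\le2s_k+\frac{\Phi_i-\Phi_{n_k}}{2\gamma_k},$$
which implies the desired inequality for these $i$. Since $\lambda_{k+1}(i_0)\le0.1$, the case $i=i_0$ also gives $\Phi_{i_0}-\Phi_{n_k}\ge1.03\,\gamma_k$. So for $i<i_0$ we have $\Psi_k(i)\ge\Phi_{i_0}\ge\Psi_k(n_k)$.

This proves (17), and with it (a) for $k+1$. Finally, if $n\ge n_k$ and $\lambda_{k+1}(n)<M_{k+1}$, then
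$$d_k(n)\le\Phi_{n_k}+\gamma_kM_{k+1}-\theta_k\le\Psi_k(n_k)-\gamma_k\varepsilon_k-\theta_k\le-\delta_k .$$
So (c) holds for $k+1$, and the construction continues indefinitely. □

We can now prove the central result.

**Theorem 3.7.** *Let $X$ be a reflexive Banach space that is not near Hilbert, and let $f$ be any admissible function on $X$. Then there are nonempty closed convex sets $C_2\subseteq C_1$ with $C_2\subseteq\operatorname{intdom}f$, and a point $x_0\in\operatorname{intdom}f$, such that the sequence generated by* (DB) *does not converge to $P^f_{C_1\cap C_2}x_0$, even weakly.*

*If $f$ is totally convex, then moreover $C_2$ is compact, and $(x_n)$ converges in norm to a point of $C_1\cap C_2$ different from $P^f_{C_1\cap C_2}x_0$.*

*Proof.* Take $C_1=A$ and $C_2=B(\theta)$, with $\theta$ from Proposition 3.6. Then $F_n\ge0.89$ for all $n$. We have $\langle\hat v_0,\bar u\rangle=\tau/4$ and $\langle\hat v_k,\bar u\rangle=-s_k\theta_k\le0$ for $k\ge1$. By Lemma 3.2(iv), the inequality
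$$\langle b-\hat x,\bar u\rangle+H_n(b)\le2s_1$$
holds for all generators of $B$, and hence on $B$. Since $H_n(b_n)\ge G_n\ge0$, we get
$$\langle b_n-\hat x,\bar u\rangle\le2s_1\quad\text{for all }n\ge1.$$
On the other hand, $x^*:=P^f_Bx_0$ maximizes $\langle b-\hat x,\bar u\rangle-D_f(b,\hat x)$ over $B=A\cap B$. Comparison with $v_0$ gives
$$\langle x^*-\hat x,\bar u\rangle\ge\tau/4-\tau/16>2s_1 .$$
This proves the first assertion.

Now let $f$ be totally convex. By Lemma 3.1, $v_k\to\hat x$ in norm, so $B$ is compact. By Lemma 3.2(i), $D_f(a_{n+1},b_n)\to0$. If $b_n\to b$ along a subsequence, then $D_f(a_{n+1},b)\to0$ along it, and so $a_{n+1}\to b$. Hence $a_{n+1}-b_n\to0$.

Each constraint of $A$ is uniformly slack on $B$. So for fixed $j$, we have $\lambda_j(n)=0$ for all large $n$. By (4), $\mu_j(n)/F_n\to1/\lim_ic_i$. By (6), the functions $b\mapsto\langle b-\hat x,u_n\rangle/F_n$ therefore converge uniformly on $B$ to a continuous affine function $\psi$ with $|\psi|\le1/2$. Thus $\Phi_n=F_n+G(F_n)+o(1)$, where
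$$G(t):=\max_{b\in B}\big(\langle b-\hat x,\bar u\rangle-t\psi(b)-D_f(b,\hat x)\big).$$
As $G$ is $\frac12$-Lipschitz and $(\Phi_n)$ converges, $(F_n)$ has a limit $F_\infty$. By compactness and strict convexity, $(b_n)$ converges to the unique maximizer defining $G(F_\infty)$. So does $(a_n)$, and the limit differs from $x^*$ by the first part. □

**Corollary 3.8.** *Let $1<p<\infty$ and $p\ne2$. No reflexive space containing an isomorphic copy of $\ell_p$ is a Dykstra space. This applies to all infinite-dimensional spaces $L^p(\mu)$, $W^{k,p}(\Omega)$ and $S_p$. For $p>2$, a closed subspace of $L^p[0,1]$ is a Dykstra space if and only if it is isomorphic to a Hilbert space.*

*Proof.* The space $\ell_p$ is not near Hilbert, so Theorem 3.7 applies. For $p>2$, Kadec and Pełczyński [12] showed that a closed subspace of $L^p[0,1]$ either contains $\ell_p$ or is isomorphic to a Hilbert space. In the second case, apply Theorem 1.1 to the square of an equivalent Hilbert norm. □

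The construction also works if the exponent tends to $2$ slowly.

**Proposition 3.9.** *There is a reflexive near Hilbert space that is not a Dykstra space.*

*Proof.* Let $\chi$ be the constant in (2) for $p=3$. It is valid for all $p\in(2,3]$. For each integer $i\ge100/\delta_1$, set $L=i$ and $s_1=1/i$, and give the $k$-th block the exponent
$$p_{i,k}:=2+(i+k)^{-1/2}.$$
The proof of Proposition 3.4 is unchanged if (3) is required with $\alpha=2$ and $\beta=p_{i,k+2}$. To satisfy (P3), take $t_1$ small and
$$t_{k+1}=t_k^{\,1+(p_{i,k+2}-2)/4}.$$
This suffices because $(p_{i,k+2}-2)\log(1/t_k)$ is proportional to $\log(1/t_1)$ and grows faster than any power of $k$. Now (P4) and the proof of Lemma 2.5 yield dimensions $N_{i,k}$ that do not depend on $f$.

Let $X$ be the $\ell_2$-sum of countably many copies of each space $\ell_{p_{i,k}}^{N_{i,k}}$. It is reflexive and has type 2. It has cotype $r$ for every $r>2$, since only finitely many of the $p_{i,k}$ exceed $r$. Every subspace of finite codimension contains a small perturbation of a copy of each summand, so Lemma 2.5 is available for each $i$. Given an admissible $f$ on $X$, choose $i$ so large that $L=i$ bounds the gradient in (N1) and $s_1=1/i$ satisfies (P2). The proof of Theorem 3.7 then applies. □

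### 3.5. Strong convergence under a Dini-type condition

We turn to the positive result and drop the notation of the construction. Conditions (C1) and (C2) compare $D_f$ with one fixed norm. We replace them by a condition that compares $D_f$ at different places with itself, and that allows a loss at small scales.

**(K)** For each bounded set $U\subseteq\operatorname{intdom}f$ there is a nonincreasing function $K:(0,1]\to[1,\infty)$ with $\int_0^1\frac{dt}{tK(t)}=\infty$ such that, for all $x,x',y,y'\in U$ and $t\in(0,1]$,
$$|\langle x'-x,\nabla f(y')-\nabla f(y)\rangle|\le K(t)\big(D_f(x',x)+t\big)^{1/2}\big(D_f(y',y)+t\big)^{1/2}.$$

Conditions (C1) and (C2) imply sequential consistency and (K) with constant $K$. The next theorem therefore contains Theorem 1.1. Apart from the estimate of the correction terms, its proof follows [5, 7].

**Theorem 3.10.** *Let $f$ be admissible and sequentially consistent, and let $D_f(x,\cdot)$ have bounded sublevel sets for each $x\in\operatorname{intdom}f$. If $f$ satisfies* (K)*, then it has the Dykstra property.*

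*Proof.* Let $z=P^f_Cx_0$. Omitting terms with $k\le0$, put
$$\Gamma_n:=D_f(z,x_n)+\sum_{k=n-m+1}^n\langle x_k-z,q_k\rangle,\qquad\omega_n:=\sum_{k=n-m+1}^n\langle x_k-x_n,q_k\rangle .$$
Normality of the $q_k$ gives $\Gamma_n\ge D_f(z,x_n)$. From (1) and $\nabla f(x_0)-\nabla f(x_n)=\sum_{k=n-m+1}^nq_k$ we obtain
$$\Gamma_{n-1}-\Gamma_n=D_f(x_n,x_{n-1})+\langle x_{n-m}-x_n,q_{n-m}\rangle\ge D_f(x_n,x_{n-1}),$$
$$\Gamma_n=D_f(z,x_0)-D_f(x_n,x_0)+\omega_n.\tag{18}$$
So $(\Gamma_n)$ is nonincreasing, $(x_n)$ is bounded and $\sum_nD_f(x_n,x_{n-1})<\infty$. By sequential consistency, $x_n-x_{n-1}\to0$. Hence all weak cluster points of $(x_n)$ lie in $C$.

The numbers $h_j:=(D_f(x_j,x_{j-1})+j^{-2})^{1/2}$ are square summable. The correction $q_k$ is the sum of $\nabla f(x_{j-1})-\nabla f(x_j)$ over $1\le j\le k$ with $j\equiv k\pmod m$. So (K) with $t=n^{-2}$ gives, for $n\ge m$,
$$\frac{|\omega_n|}{nK(n^{-2})}\le\Big(\sum_{l=n-m+1}^nh_l\Big)\Big(\frac1n\sum_{j=1}^nh_j\Big).$$
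Both factors are square summable in $n$, the second by Hardy's inequality. Since $\sum_n1/(nK(n^{-2}))=\infty$, it follows that $\liminf_n|\omega_n|=0$.

Choose a subsequence along which $\omega_n\to0$ and $x_n$ converges weakly to some $x\in C$. Along it, $\liminf D_f(x_n,x_0)\ge D_f(x,x_0)\ge D_f(z,x_0)$. By (18) and monotonicity, $\Gamma_n\to0$. Thus $D_f(z,x_n)\to0$, and so $x_n\to z$. □

### 3.6. The special case of the Kalton–Peck space

The Kalton–Peck space $Z_2$ consists of the pairs $(\xi,\zeta)$ of real sequences for which
$$\|\zeta\|_2+\big\|\big(\xi_i-\zeta_i\log(|\zeta_i|/\|\zeta\|_2)\big)_i\big\|_2<\infty .$$
This expression is equivalent to a complete norm. The space is reflexive and is not isomorphic to a Hilbert space [13]. Androulakis, Cazacu and Kalton [1] showed that it can be described by a convex function on the plane. We use their idea with a function that has an exact scaling law.

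**Theorem 3.11.** *There is a finite-valued admissible function on $Z_2$ that satisfies the hypotheses of Theorem 3.10, with $K(t)$ a multiple of $1+\log(1/t)$. In particular, $Z_2$ is a Dykstra space.*

*Proof.* Here $|\cdot|$ is the Euclidean norm on $\mathbb R^2$. We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to constants.

*The function on the plane.* For $\vartheta\in[0,1]$, consider the one-parameter group
$$T_s(\xi,\zeta):=e^s(\xi+\vartheta s\zeta,\ \zeta).$$
We have $\frac{d}{ds}|T_sw|^2\ge|T_sw|^2$. So each $w\ne0$ determines a unique $s(w)$ with $|T_{-s(w)}w|=1$, and this number is smooth in $(w,\vartheta)$. Put $s(0):=-\infty$ and $\phi(w):=e^{2s(w)}$. Then $\phi$ is even and $\phi\circ T_s=e^{2s}\phi$.

For $\vartheta=0$ we have $\phi=|\cdot|^2$. Fix $\vartheta>0$ so small that, on the unit circle, $\nabla^2\phi$ is positive definite and
$$\tfrac32\phi(w)\le\langle w,\nabla\phi(w)\rangle\le\tfrac52\phi(w).$$
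By scaling, both properties hold for all $w\neq0$. Hence $\phi(\lambda w)/\phi(w)$ lies between $\lambda^{3/2}$ and $\lambda^{5/2}$ for $\lambda>0$, and $\phi$ is strictly convex and continuously differentiable on $\mathbb R^2$.

Put $|h|_s:=e^s|T_{-s}h|$, so that $|h|_s\le(1+|s-s'|)|h|_{s'}$. For $w\ne w'$ and $s=\max\{s(w),s(w')\}$ we have
$$D_\phi(w',w)\asymp|w'-w|_s^2\le4e^{2s},\qquad|\langle h,\nabla\phi(w')-\nabla\phi(w)\rangle|\lesssim|h|_s\,|w'-w|_s.\tag{19}$$
Indeed, scaling reduces this to $s=0$, where both points lie in the unit disc and one lies on its boundary. For $|w'-w|\le1/2$, use the bounds on $\nabla^2\phi$ on an annulus. For $|w'-w|\ge1/2$, use compactness and strict convexity. The same reduction, with the growth bounds on $\phi$, gives
$$D_\phi(w',w)\lesssim\phi(w'-w)^{4/5}(e^{2s})^{1/5},\qquad\phi(w'-w)\lesssim D_\phi(w',w)^{3/4}(e^{2s})^{1/4}.\tag{20}$$

*The space.* Let $X$ be the Banach space of sequences $x=(x_i)$ in $\mathbb R^2$ with
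$$f(x):=\sum_i\phi(x_i)<\infty,$$
with unit ball $\{f\le1\}$. For $w=(\xi,\zeta)\ne0$ and $s=s(w)$, we have $\phi(w)=\zeta^2+(\xi-\vartheta s\zeta)^2$. Since $|\zeta|\le e^s$, also $|\zeta(s-\log|\zeta|)|\le e^s/2$. Therefore
$$\phi(\xi,\zeta)\asymp\zeta^2+(\xi-\vartheta\zeta\log|\zeta|)^2 .$$
So dividing the first coordinates by $\vartheta$ maps $X$ bijectively onto $Z_2$. This map is an isomorphism by the closed graph theorem.

*The standard hypotheses.* The value $f(x)$ lies between $\|x\|^{3/2}$ and $\|x\|^{5/2}$. Directional derivatives of $f$ can be taken termwise, so $D_f(x',x)=\sum_iD_\phi(x_i',x_i)$. By (20) and Hölder's inequality, on bounded sets we have
$$D_f(x',x)\lesssim f(x'-x)^{4/5}\lesssim\|x'-x\|^{6/5},\qquad f(x'-x)\lesssim D_f(x',x)^{3/4}.$$
Thus $f$ is Fréchet differentiable and sequentially consistent. It is strictly convex and supercoercive, hence Legendre and co-finite. Supercoercivity also gives bounded sublevel sets of $D_f(x,\cdot)$ by [3, Lemma 7.3].

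*Condition* (K). Let $x,x',y,y'$ lie in a bounded set, and consider the coordinates with $x_i\ne x_i'$ and $y_i\ne y_i'$. Put
$$s_i:=\max\{s(x_i),s(x_i')\},\qquad s_i':=\max\{s(y_i),s(y_i')\},\qquad\Delta_i:=|s_i-s_i'|.$$
By (19),
$$|\langle x_i'-x_i,\nabla\phi(y_i')-\nabla\phi(y_i)\rangle|\lesssim(1+\Delta_i)\,D_\phi(x_i',x_i)^{1/2}D_\phi(y_i',y_i)^{1/2}.$$
By the Cauchy–Schwarz inequality, the terms with $\Delta_i\le\log(1/t)$ contribute at most a constant times
$$\big(1+\log(1/t)\big)\,D_f(x',x)^{1/2}D_f(y',y)^{1/2}.$$
Each remaining term is at most a constant times
$$(1+\Delta_i)e^{-\Delta_i}e^{2\max\{s_i,s_i'\}}\le\big(1+\log(1/t)\big)\,t\,e^{2\max\{s_i,s_i'\}}.$$
The sum of the last exponentials is at most $f(x)+f(x')+f(y)+f(y')$, which is bounded. Since $\sqrt{ab}+t\le\sqrt{(a+t)(b+t)}$ for $a,b\ge0$, the inequality in (K) follows. Finally,
$$\int_0^1\frac{dt}{t(1+\log(1/t))}=\infty.\qquad\square$$

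## 4. Conclusions

The geometry of the space limits Dykstra's algorithm with Bregman projections, whichever admissible function is chosen. If a reflexive space is not near Hilbert, every such function admits a two-set problem on which the method fails. For totally convex functions, the iterates in this problem converge in norm to a feasible point that is not the best approximation. A convergence theorem for admissible functions on $L^p[0,1]$ with $p\ne2$ must therefore restrict the sets or the starting point, or change the algorithm.

The method does reach beyond the spaces isomorphic to Hilbert spaces. Condition (K) tolerates a logarithmic loss, and this is enough for the Kalton–Peck space.

We have not obtained an intrinsic characterization of Dykstra spaces, and by Proposition 3.9 the type and cotype exponents alone cannot give one. In particular, we do not know whether every twisted Hilbert space is a Dykstra space.
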